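# Polyak–Ruppert Averaging without Strong Convexity or Hessian Regularity: Sharp Learning Rates for Almost Every Linear Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stochastic minimization on $\mathbb R^d$ of $f+h-\langle v,\cdot\rangle$. The function $f$ is convex with a Lipschitz gradient, observed through i.i.d. noise that has three moments and is Hölder continuous in mean square. The function $h$ is any closed proper convex function, handled by a proximal variant of stochastic gradient descent. We assume neither strong convexity nor any regularity of second derivatives, and ask what averaging achieves for almost every $v$.

Within a class of monotone learning rates $(\gamma_n)$, we show that averaging attains the Cramér–Rao bound, in logarithmic average over the sample size, on all these problems and for almost every $v$ admitting a minimizer, if and only if $n\gamma_n\to\infty$ and $n\gamma_n=O(\log n)$. This excludes all the usual rates $n^{-\alpha}$, $0<\alpha\le1$. For $\alpha<1$, averaging may fail to improve the convergence exponent for almost every $v$, even when $f$ is $C^2$ and strongly convex. The positive result comes with a non-asymptotic bound whose two terms are sharp in order, and whose order is smallest for $\gamma_n\propto\sqrt{\log n}/n$.

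## 1 Introduction

Stochastic gradient descent [2] minimizes a convex function from noisy gradients. Averaging its iterates [3, 4] can make it asymptotically as accurate as any estimator: the leading term of the error is then the Cramér–Rao bound, although no Hessian is ever formed.

Bach and Moulines [1] asked for one method that adapts to the difficulty of the problem, and recommended averaging with learning rates $\gamma_n\propto n^{-\alpha}$, $1/2<\alpha<1$. Their analysis has two halves. With strong convexity and a Lipschitz Hessian, they obtain the Cramér–Rao bound, hence the rate $1/n$. With Lipschitz gradients alone, they obtain an excess risk of order $n^{\alpha-1}$.

These conclusions are far apart, and one would like to know which describes a typical problem. We fix an arbitrary convex objective and let its linear term vary. Almost every such perturbation removes a flat minimum. It does not make the Hessian regular, since the Hessian may be discontinuous everywhere, so the classical theory still does not apply. We show that the answer is decided by the learning rate, with a threshold at $(\log n)/n$.

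We work in finite dimension, under assumptions (H1–H3) below, and prove the following:

- A non-asymptotic bound for a random linear term, which compares the averaged iterate with an ideal estimator. Its constant involves no curvature parameter and no modulus of continuity of the Hessian (Section 3.1).
- If $n\gamma_n\to\infty$ and $n\gamma_n=O(\log n)$, averaging attains the Cramér–Rao bound in logarithmic average, for almost every linear term admitting a minimizer. Arbitrary convex constraints and regularizers are allowed (Section 3.2).
- Both conditions on $(\gamma_n)$ are necessary, and some exceptional sample sizes are unavoidable (Section 4).

**Notation.** We write $|\cdot|$ for the Euclidean and operator norms, $\mathbb B(x,r)$ for a closed ball, and $\operatorname{avg}$ for a mean with respect to Lebesgue measure. "Almost every" (a.e.) refers to Lebesgue measure. A set $\mathcal I\subset\mathbb N$ has logarithmic density one if $\sum_{n\le N,\,n\in\mathcal I}1/n\sim\log N$.

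## 2 Problem set-up

Let $F=f+h$. For $v\in\mathbb R^d$, we wish to minimize $F_v=F-\langle v,\cdot\rangle$. At step $n$ we choose a point $\theta$ and observe $f'(\theta)-v+\xi_n(\theta,v)$.

**(H1)** The function $f:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient, $L>0$. The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex.

**(H2)** The $\xi_n$ are i.i.d., jointly measurable, centered random fields. For all pairs $w=(\theta,v)$ and $w'=(\theta',v')$,
$$\mathbb E|\xi_1(w)|^3\le B^3(1+|w|)^3,\qquad \mathbb E|\xi_1(w)-\xi_1(w')|^2\le B^2\big(|w-w'|+|w-w'|^2\big).$$

Two examples are the following.

- **Learning from i.i.d. observations.** Take convex losses with uniformly Lipschitz gradients that have a fourth moment at one point, as in [1, Section 3.3]. Add any convex regularizer or constraint, and a linear term.
- **Quantile estimation.** Here $d=1$, $h=0$, $f'$ is a distribution function, and $v\in(0,1)$ is the level. The assumptions hold for every bounded density, continuous or not.

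Let $\operatorname{prox}(z)$ be the minimizer of $h+\frac L2|\cdot-z|^2$. From a deterministic $z_0$, we run
$$\theta_{n-1}=\operatorname{prox}(z_{n-1}),\qquad z_n=z_{n-1}-\gamma_n\big[f'(\theta_{n-1})-v+\xi_n(\theta_{n-1},v)+L(z_{n-1}-\theta_{n-1})\big],\tag{1}$$
and output
$$\hat\theta_n=\operatorname{prox}(\bar z_n),\qquad \bar z_n=\frac1n\sum_{k=0}^{n-1}z_k .$$
For $h=0$, this is exactly the averaged stochastic gradient method of [1]. For general $h$, Eq. (1) is the stochastic normal-map iteration [16, 17]. We put $\ell_n=n\gamma_n$ and assume:

**(H3)** The positive sequence $(\gamma_n)$ is nonincreasing, $(\ell_n)$ is nondecreasing, and $\sup_n\gamma_{2n}/\gamma_n<1$.

This covers $\gamma_n\propto n^{-\alpha}$ for $0<\alpha\le1$, and $\gamma_n\propto\log^\kappa(n+n_0)/n$ for $\kappa>0$ and suitable $n_0$.

**The Cramér–Rao bound.** The minimizers of $F_v$ are the subgradients at $v$ of the conjugate $F^*$. We use Alexandrov's theorem in the following form [18, Theorems 13.2 and 13.51]. For a.e. $v$ in the interior of $\operatorname{dom}F^*$, the minimizer $\theta^*$ is unique, and there is a positive semidefinite matrix $A$ such that, as $\delta\to0$,
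$$\sup_{\theta\in\partial F^*(v+\delta)}|\theta-\theta^*-A\delta|=o(|\delta|),\qquad F^*(v+\delta)=F^*(v)+\langle\theta^*,\delta\rangle+\tfrac12\langle\delta,A\delta\rangle+o(|\delta|^2).\tag{2}$$
The boundary of a convex set is negligible, so this covers a.e. $v$ for which a minimizer exists.

Let $\xi_k^*=\xi_k(\theta^*,v)$, let $\Sigma$ be its covariance, and let $\bar\xi_n=\frac1n\sum_{k\le n}\xi_k^*$. If $F$ is known and the noise is additive and Gaussian, then $A\Sigma A/n$ is the Cramér–Rao bound for estimating $\theta^*$. In the setting of [1, Theorem 3], $A=f''(\theta^*)^{-1}$.

We say that the method is *efficient in logarithmic average* at $v$ if
$$\frac1{\log N}\sum_{n\le N}|\hat\theta_n-\theta^*+A\bar\xi_n|^2\longrightarrow0\quad\text{in probability}.\tag{3}$$
For comparison, $\sum_{n\le N}\mathbb E|A\bar\xi_n|^2=(\operatorname{tr}A\Sigma A+o(1))\log N$. Cumulative criteria of this type were used for averaging, in almost sure form, by Pelletier [5].

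## 3 Upper bounds

The mean field of Eq. (1) is $T-v$, where
$$T(z)=f'(\operatorname{prox}z)+L(z-\operatorname{prox}z)\ \in\ \partial F(\operatorname{prox}z).$$
Thus $\hat\theta_n$ is an exact minimizer of $F_{\hat v_n}$, with $\hat v_n=T(\bar z_n)$. An ideal estimator would minimize $F_{v-\bar\xi_n}$; for additive noise, this is the empirical risk minimizer. We measure the discrepancy by $S_N$, and bound it using $\ell_N$ and $\Gamma_N$, where
$$S_N=\sum_{n\le N}|\hat v_n-(v-\bar\xi_n)|^2,\qquad \Gamma_N=\sum_{n\le N}\frac1{n\ell_n}.$$

### 3.1 A non-asymptotic bound

To state a uniform bound, we fix the scale of the problem.

**(H4)** For every $v\in\mathbb B(v_0,2\rho)$, the function $F_v$ has a minimizer of norm at most $D$. Moreover $|z_0|,|v_0|,|f'(0)|\le D$.

**Theorem 1 (Averaging, random linear term)** *Assume* **(H1–H4)**, *$\ell_n\to\infty$ and $\sum_n\gamma_n^2<\infty$. Let $v$ be uniform on $\mathbb B(v_0,\rho)$ and independent of the fields $(\xi_n)$. For each $\varepsilon>0$ there is a constant $M$, depending only on $\varepsilon,d,L,B,D,\rho$ and $(\gamma_n)$, such that for every $N\ge1$,*
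$$\mathbb P\big(S_N\le M(\Gamma_N+\ell_N)\big)\ge1-\varepsilon .\tag{4}$$

**Sketch of proof.** The full proof is in Appendix A. For $n\approx2^j$, the iterates fluctuate at distance $r_j=\sqrt{\gamma_{2^j}}$ from their limit. Suppose that, at this scale, $T$ is within $b_jr_j$ of an affine map. The resulting squared bias, measured in units of $1/n$, is at most of order $\ell_nb_j^2$.

Differentiability gives $b_j\to0$ with no rate, which is not enough since $\ell_n\to\infty$. However, a Lipschitz map satisfies $\sum_jb_j^2<\infty$ at almost every point, provided $b_j$ is measured in quadratic mean. This idea is due to Dorronsoro [19].

Two difficulties remain. The iterates need not have a density, so we compare them with a linear recursion whose coefficients are frozen at a nearby point, and integrate over the position of the limit. Also, $T$ is strongly monotone only around the points of some irregular set. We control the distance to that set by a Marcinkiewicz integral [20, Chapter I].

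**Choice of the learning rate.** The term $\Gamma_N$ is already present for quadratic functions and favors large steps. The term $\ell_N$ comes from nonlinearity and favors small ones. We have
$$\Gamma_N+\ell_N\ge\frac{\log N}{\ell_N}+\ell_N\ge2\sqrt{\log N},$$
and this order is attained by $\gamma_n\propto\sqrt{\log(n+1)}/n$. This choice plays the role that $\alpha=2/3$ plays in [1].

### 3.2 The Cramér–Rao bound

**Theorem 2 (Averaging, almost every linear term)** *Assume* **(H1–H3)**, *$\ell_n\to\infty$ and $\sum_n\gamma_n^2<\infty$. For a.e. $v$ such that $F_v$ has a minimizer,*
$$S_N=O_{\mathbb P}(\Gamma_N)+o_{\mathbb P}(\ell_N).\tag{5}$$
*If moreover $\ell_n=O(\log n)$, then for a.e. such $v$:*

*(a) the method is efficient in logarithmic average;*

*(b) $\sqrt n(\hat\theta_n-\theta^*)$ converges in law to $\mathcal N(0,A\Sigma A)$ along a deterministic set of integers of logarithmic density one, which may depend on the problem and on $v$;*

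*(c) $\frac1{\log N}\sum_{n\le N}[F_v(\hat\theta_n)-F_v(\theta^*)]\to\frac12\operatorname{tr}(A\Sigma)$ in probability.*

**Related work.** The theorem of Polyak and Juditsky [4] requires the gradient to be linear at $\theta^*$ up to $O(|\theta-\theta^*|^{1+\lambda})$, for some $\lambda>0$. Global strong convexity is removed in [6, 7], with a Hessian that remains regular and is invertible at the optimum. Variance-reduced methods use several gradients per observation. They are efficient under continuity of the Hessian at the optimum [8], and have instance-optimal finite-sample guarantees when it is Lipschitz [13]. None of these regularity conditions follows from (H1), even for almost every $v$.

**Constraints and regularizers.** Efficiency results for constrained and nonsmooth problems [9, 10] rely on a smooth active manifold. One exists for almost every linear perturbation when the problem is semi-algebraic [11]. Theorem 2 needs no such structure, but its conclusion allows exceptional sample sizes. Linear perturbations are a standard notion of genericity in convex optimization [12]. Random perturbations have also been used recently to study deterministic complexity [14] and to find stationary points [15].

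### 3.3 Keeping the worst-case rate

Steps of order $(\log n)/n$ may be slow for the exceptional values of $v$. When $h=0$, a second gradient evaluation per observation removes this drawback. Let $\tilde\theta_n$ be the averaged iterate for the learning rate $\tilde\gamma_n=1/(\sqrt n\log(n+7))$. Output $\theta_n^\circ=\hat\theta_n$ if $|\hat\theta_n-\tilde\theta_n|^2\le\log(n+1)/\sqrt n$, and $\theta_n^\circ=\tilde\theta_n$ otherwise.

**Corollary 1 (One method for both regimes)** *Assume* **(H1–H3)**, *$h=0$, $\ell_n\to\infty$ and $\ell_n=O(\log n)$. For every $v$ such that $F_v$ has a minimizer,*
$$\mathbb E F_v(\theta_n^\circ)-\min F_v=O(n^{-1/2}\log n).$$
*For a.e. such $v$, conclusions (a–c) of Theorem 2 hold for $\theta_n^\circ$.*

The first bound is within a logarithmic factor of the minimax rate [22].

## 4 Lower bounds

Both terms of our bound are needed, already in dimension one with additive noise.

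**Theorem 3 (Both terms are necessary)** *Assume* **(H3)**. *Let $d=1$, $h=0$, $z_0=0$, and let the $\xi_n$ be i.i.d. standard Gaussian variables.*

*(a) If $f(\theta)=\theta^2/2$, there is $\kappa>0$ such that $\mathbb P(S_N\ge\kappa\Gamma_N)\ge1/12$ for all $v$ and $N$.*

*(b) Suppose $\ell_n\to\infty$. Let $(a_N)$ be any positive sequence tending to zero, and let $\mathcal S\subset\mathbb N$ be infinite. There are a $C^2$ function $f$ with $\frac12\le f''\le\frac32$ and integers $N_1<N_2<\cdots$ in $\mathcal S$ with the following property. For a.e. $v$, almost surely, for all large $j$ and $N=N_j$,*
$$|\hat\theta_N-\theta^*|^2\ge a_N\gamma_N,\qquad \sum_{n\le N}|\hat\theta_n-\theta^*|^2\ge a_N\ell_N,\qquad S_N\ge a_N\ell_N.$$

**Sketch of proof.** The full proof is in Appendix B. For (b), we add to $f'$ small oscillations whose wavelengths lie slightly below the scales $\sqrt{\gamma_{N_j}}$. The iterates average such an oscillation out, whereas the minimizer moves with it.

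**Polynomial decays.** Without averaging, the mean squared error on these functions is $O(n^{-\alpha})$ when $\gamma_n\propto n^{-\alpha}$, $\alpha<1$ [1, Theorem 1]. By part (b), averaging need not improve the exponent. It was known that averaging can be inefficient when the Hessian is only continuous at the optimum [8]. Here the failure persists under almost every linear perturbation.

**Exceptional sample sizes.** Taking $a_N=\ell_N^{-1/2}$ gives $\sqrt N|\hat\theta_N-\theta^*|\to\infty$ along $(N_j)$. Thus Theorem 2(b) cannot be extended to all integers for any learning rate it covers.

**Theorem 4 (Characterization of learning rates)** *Under* **(H3)**, *the following are equivalent:*

*(i) for every problem satisfying* **(H1, H2)** *and every $z_0$, the method is efficient in logarithmic average for a.e. $v$ such that $F_v$ has a minimizer;*

*(ii) $n\gamma_n\to\infty$ and $n\gamma_n=O(\log n)$.*

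**Proof.** Theorem 2 shows that (ii) implies (i).

If $(\ell_n)$ is bounded, then $\Gamma_N$ is of order $\log N$. For the function of Theorem 3(a), the sum in Eq. (3) equals $S_N$, so (i) fails.

If $\ell_n/\log n$ is unbounded, choose $\mathcal S$ along which it tends to infinity, and let $a_N=(\log N/\ell_N)^{1/2}$ on $\mathcal S$. By Theorem 3(b), $\sum_{n\le N}|\hat\theta_n-\theta^*|^2/\log N\to\infty$ along $(N_j)$. Since $\sum_{n\le N}|A\bar\xi_n|^2=O_{\mathbb P}(\log N)$, (i) fails again. ∎

## 5 Conclusion

In finite dimension and for almost every linear term, averaging needs neither strong convexity nor a regular Hessian to attain the Cramér–Rao bound in logarithmic average. It does need a learning rate just above $1/n$ (Table 1). The efficiency of the slower decays recommended in [1] depends on smoothness of the Hessian, and genericity cannot replace that assumption.

Unlike [1], we do not cover Hilbert spaces or general martingale noise. The constant in Theorem 1 may also be very large, so we make no claim about practical sample sizes. We leave open whether Theorem 2 holds for the usual proximal gradient method, or for the subgradient method on an arbitrary convex function.

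| $\gamma_n$ | Order of $\Gamma_N+\ell_N$ | Property (i) of Theorem 4 |
|---|---|---|
| $1/n$ | $\log N$ | no |
| $(\log n)^\kappa/n$, $0<\kappa\le1/2$ | $(\log N)^{1-\kappa}$ | yes |
| $(\log n)^\kappa/n$, $1/2\le\kappa\le1$ | $(\log N)^{\kappa}$ | yes |
| $(\log n)^\kappa/n$, $\kappa>1$ | $(\log N)^{\kappa}$ | no |
| $n^{-\alpha}$, $0<\alpha<1$ | $N^{1-\alpha}$ | no |

Table 1: Summary by learning rate. The upper bounds in Eqs. (4) and (5) require $\ell_n\to\infty$ and $\sum\gamma_n^2<\infty$.

## A Proofs of the upper bounds

Assumption (H3) gives $\ell_n\ge\gamma_1$, $\gamma_{2n}\ge\gamma_n/2$, and $\gamma_{k-1}\le(1+2/k)\gamma_k$. If $\ell_n\to\infty$, $\kappa>0$, $t\ge0$ and $a_k\ge0$, then
$$a_k\le(1-\kappa\gamma_k)a_{k-1}+C\gamma_k(t+\gamma_k)\ \text{ for large }k\quad\Longrightarrow\quad a_k\le C'(t+\gamma_k).\tag{6}$$
This follows by induction from an index beyond which $2/k\le\kappa\gamma_k/2$ and $\kappa\gamma_k\le1$. The constant $C'$ depends only on $C$, $\kappa$, $(\gamma_n)$ and a bound on the initial terms.

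In Sections A.1–A.3 we work under the assumptions of Theorem 1 and fix $\varepsilon\in(0,1)$. All constants, including $C,R,\mu,\mu_1$ and $j_0$, depend only on the quantities listed in that theorem. Let $V=\mathbb B(v_0,\rho)$. Expectations are taken over the noise, with $v$ fixed.

### A.1 Strong monotonicity around most roots

Take two points $z,z'$. Let $a,b,g$ be the corresponding differences of $\operatorname{prox}z$, of $z-\operatorname{prox}z$, and of $f'(\operatorname{prox}z)$. Then $\langle a,b\rangle\ge0$ and $\langle g,a\rangle\ge|g|^2/L$, so
$$\langle T(z)-T(z'),z-z'\rangle\ge\frac{|g|^2}L+\langle g,b\rangle+L|b|^2\ge\frac1{2L}|T(z)-T(z')|^2.\tag{7}$$
Hence $T$ is monotone and $2L$-Lipschitz. The roots of $T(z)=v$ are the points
$$z=\theta+(v-f'(\theta))/L,\qquad\theta\in\partial F^*(v),\tag{8}$$
and then $\theta=\operatorname{prox}z$. By (H4), $F^*$ is $D$-Lipschitz on $\mathbb B(v_0,2\rho)$. So for $v\in V$, all roots have norm at most some constant $D_1$.

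Let $z^*$ be a root and $\Delta_k=z_k-z^*$. By monotonicity and (H2),
$$(1+|\Delta_k|^2)\prod_{i\le k}(1+C\gamma_i^2)^{-1}\tag{9}$$
is a nonnegative supermartingale. We may therefore choose $R\ge D_1+1$ such that $\tau=\inf\{k:|z_k|>R\}$ satisfies $\mathbb P(\tau<\infty)\le\varepsilon$ for every $v\in V$.

**Lemma 1** *There is $\mu>0$ such that the compact set*
$$K=\big\{p:\ T(p)\in V,\ \ \langle T(z)-T(p),z-p\rangle\ge\mu|z-p|^2\ \text{ whenever }|z|\le R\big\}$$
*satisfies $\operatorname{vol}T(K)\ge(1-\varepsilon)\operatorname{vol}V$.*

**Proof.** The distributional Laplacian $\nu$ of $F^*$ is a positive measure. Testing it against a cutoff function shows that its mass on $\mathbb B(v_0,3\rho/2)$ is at most $C$. By the Hardy–Littlewood weak-type inequality [20], for all $v\in V$ outside a fraction $\varepsilon$, the function $F^*$ is differentiable at $v$ and $\nu(\mathbb B(v,t))\le Ct^d$ for all $t\le\rho/2$.

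Fix such a $v$, let $\theta=\nabla F^*(v)$, and let $u=F^*-F^*(v)-\langle\theta,\cdot-v\rangle\ge0$. The mean of $u$ on the sphere of radius $t$ around $v$ is a dimensional constant times
$$\int_0^ts^{1-d}\,\nu(\mathbb B(v,s))\,ds\le Ct^2.$$
Since $u$ is convex and nonnegative, it is at most $Ct^2$ on $\mathbb B(v,t/2)$. Its subgradients on $\mathbb B(v,t/4)$ then have norm at most $Ct$. Thus $|\theta'-\theta|\le C|v'-v|$ whenever $\theta'\in\partial F^*(v')$ and $|v'-v|\le\rho/8$.

Let $p$ be the root associated with $v$. By Eq. (8), $|z-p|\le C|T(z)-T(p)|$ whenever $|T(z)-v|\le\rho/8$. For the other points with $|z|\le R$, the same bound holds because $|z-p|\le2R$. Eq. (7) now shows that $p\in K$ for a suitable $\mu$. ∎

The map $T$ is injective on $K$. If $z^*\in K$ and $v=T(z^*)$, then $a_k=\mathbb E[|\Delta_k|^21_{\tau>k}]$ satisfies $a_k\le(1-2\mu\gamma_k)a_{k-1}+C\gamma_k^2$. By Eq. (6),
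$$\mathbb E[|\Delta_k|^21_{\tau>k}]\le C\gamma_k .\tag{10}$$

We also need strong monotonicity around points that are only close to $K$. Let $|z|\le R$, let $y\in\mathbb R^d$, and let $p$ be a point of $K$ nearest to $y$. Then
$$\begin{aligned}\langle T(z)-T(y),z-y\rangle&\ge\mu|z-p|^2-2L|y-p|\,(|z-p|+|z-y|)\\&\ge\tfrac\mu2|z-y|^2-C\operatorname{dist}(y,K)^2 .\end{aligned}\tag{11}$$

### A.2 Linear models and their errors across scales

Let $I_j=\{2^j+1,\dots,2^{j+1}\}$, $r_j=\sqrt{\gamma_{2^j}}$, and $\lambda_j=\ell_{2^j}=2^jr_j^2$. By (H3), $(r_j)$ decreases at least geometrically, $r_{j+1}^2\ge r_j^2/2$, and $r_j^2/2\le\gamma_k\le r_j^2$ on $I_j$. We consider $j\ge j_0$, where $j_0$ makes $r_j$ sufficiently small, and often write $r=r_j$.

Let $G=\chi T$, where $\chi$ is a smooth compactly supported cutoff equal to one on $\mathbb B(0,R+5)$. Let $\varphi$ be a smooth even probability density, supported in $\mathbb B(0,4)$ and positive on $\mathbb B(0,3)$. Put $\varphi_r=r^{-d}\varphi(\cdot/r)$, $G_r=G*\varphi_r$, and $J_{j,c}=\nabla G_r(c)$. Then $|J_{j,c}|\le C$. We claim that there is $\mu_1>0$ with
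$$\langle J_{j,c}x,x\rangle\ge\mu_1|x|^2\qquad\text{whenever }\operatorname{dist}(c,K)\le r .\tag{12}$$

Indeed, for a unit vector $x$, the left side is $\int\langle\nabla T(y)x,x\rangle\varphi_r(c-y)\,dy$, and the integrand is nonnegative. Choose $p\in K$ with $|p-c|\le r$. For $y\perp x$ with $|y|\le r\min\{1,\mu/(8L)\}$,
$$\langle T(p+y+rx)-T(p+y),x\rangle\ge\mu r-4L|y|\ge\mu r/2 .$$
The segments from $p+y$ to $p+y+rx$ fill a tube inside $\mathbb B(c,3r)$. Integrating over this tube proves Eq. (12).

For such a center $c$, let $\zeta_k$ be the projection of $\xi_k(\operatorname{prox}c,T(c))$ onto $\mathbb B(0,1/r)$, minus the expectation of this projection. Set $X_{2^j}=0$ and, for $k\in I_j$,
$$X_k=(I-\gamma_kJ_{j,c})X_{k-1}-\gamma_k\zeta_k,\qquad W_k=-J_{j,c}^{-1}\,\frac1k\sum_{i=1}^k\zeta_i .$$
These vectors depend on $j$, $c$ and the noise, but not on the root $z^*$.

By Eq. (12), $|I-\gamma_kJ_{j,c}|\le1-\mu_1\gamma_k/2$. Also $kr^2\ge\gamma_1$. Hence each of $X_k$ and $W_k$ is a sum of independent centered vectors of norm at most $Cr$, with total variance at most $Cr^2$. With $m=2d+5$, Rosenthal's inequality gives
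$$\mathbb E|X_k|^m+\mathbb E|W_k|^m\le Cr^m.\tag{13}$$

For $z\in K$ and $|c-z|\le r$, define
$$\begin{aligned}e_j(z,c,x)&=|T(z+x)-T(z)-J_{j,c}x|+\operatorname{dist}(z+x,K),\\ \tilde e_j(c,y)&=|G(y)-G_r(c)-J_{j,c}(y-c)|+\operatorname{dist}(y,K),\\ \beta_j(c)^2&=r^{-2}\int\tilde e_j(c,c+rt)^2\,(1+|t|)^{-m}\,dt,\end{aligned}$$
and
$$b_j(z)^2=\operatorname*{avg}_{c\in\mathbb B(z,r)}\Big\{\beta_j(c)^2+\frac1{\lambda_j}\sum_{k\in I_j}\mathbb E\big[e_j(z,c,X_{k-1})^2+e_j(z,c,W_k)^2\big]\Big\}.\tag{14}$$

**Lemma 2** $\displaystyle\sum_{j\ge j_0}\int_Kb_j(z)^2\,dz\le C.$

**Proof.** The maps $T$ and $G$ are Lipschitz and agree on $K$, so $|T-G|\le C\operatorname{dist}(\cdot,K)$. Therefore
$$e_j(z,c,x)\le C\big[\tilde e_j(c,z+x)+\tilde e_j(c,z)\big].$$
Moreover, for any $x\in\mathbb R^d$,
$$\operatorname*{avg}_{z\in\mathbb B(c,r)}\tilde e_j(c,z+x)^2\le C(1+|x|/r)^m\,r^2\beta_j(c)^2.$$
Exchange the integrals in $z$ and $c$. Since $X_k$ and $W_k$ do not depend on $z$, Eq. (13) yields
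$$\int_Kb_j(z)^2\,dz\le C\int_{\operatorname{dist}(c,K)\le r_j}\beta_j(c)^2\,dc .$$
We bound the two parts of $\tilde e_j$ separately, for fixed $t$.

For the first part, Plancherel's theorem gives
$$\begin{aligned}\int|G(c+rt)-G_r(c)-rJ_{j,c}t|^2dc&=(2\pi)^{-d}\int\big|e^{ir\langle\omega,t\rangle}-\hat\varphi(r\omega)(1+ir\langle\omega,t\rangle)\big|^2|\hat G(\omega)|^2d\omega\\&\le C(1+|t|)^4\int\min\{1,r^4|\omega|^4\}\,|\hat G(\omega)|^2d\omega .\end{aligned}$$
Here we used that $\hat\varphi(s)=1+O(|s|^2)$ and that $(1+|s|)\hat\varphi(s)$ is bounded. The geometric decay of $(r_j)$ implies
$$\sum_jr_j^{-2}\min\{1,r_j^4|\omega|^4\}\le C|\omega|^2.$$
After division by $r_j^2$ and summation over $j$, the first part thus contributes at most $C(1+|t|)^4\int|\nabla G|^2\le C(1+|t|)^4$.

For the second part, put $y=c+r_jt$, so that $\operatorname{dist}(y,K)\le r_j(1+|t|)$. Summing a geometric series,
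$$\int\sum_j\frac{\operatorname{dist}(y,K)^2}{r_j^2}\,1_{\operatorname{dist}(y,K)\le r_j(1+|t|)}\,dy\le C(1+|t|)^2\operatorname{vol}\{\operatorname{dist}(\cdot,K)\le1+|t|\}\le C(1+|t|)^{d+2}.$$

Both bounds are integrable against $(1+|t|)^{-m}dt$. ∎

### A.3 Comparison with the algorithm

**Lemma 3** *Let $z^*\in K$ satisfy $\sum_jb_j(z^*)^2<\infty$, and let $v=T(z^*)$. For every $N$,*
$$\mathbb E[S_N1_{\tau=\infty}]\le C\,\Gamma_N+C\sum_{j\ge j_0,\ 2^j<N}\lambda_j\big(b_j(z^*)^2+r_j\big).\tag{15}$$

**Proof.** Write $b_j=b_j(z^*)$. Choose a deterministic $c_j\in\mathbb B(z^*,r_j)$ at which the expression in braces in Eq. (14) is at most $b_j^2$. In block $j$ we use the linear model centered at $c_j$. Put
$$J_j=J_{j,c_j},\qquad \eta_j^2=\lambda_j^{-1}+\lambda_j(b_j^2+r_j),\qquad \|Z\|_*=\big(\mathbb E[|Z|^21_{\tau=\infty}]\big)^{1/2}.$$

*Step 1: the noise.* The projection and $\operatorname{prox}$ are 1-Lipschitz, and $\mathbb E[|\xi_k^*|^21_{|\xi_k^*|>1/r}]\le r\,\mathbb E|\xi_k^*|^3$. By (H2) and Eq. (10),
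$$\mathbb E|\zeta_k-\xi_k^*|^2\le Cr\quad(k\ge1),\qquad \mathbb E\big[|\xi_k(\theta_{k-1},v)-\zeta_k|^21_{\tau>k-1}\big]\le Cr\quad(k\in I_j).\tag{16}$$

*Step 2: one block.* Let $Y_k=\Delta_k-X_k$ and $y=z^*+X_{k-1}$, so that $Y_{k-1}=z_{k-1}-y$. For $k\in I_j$,
$$Y_k=Y_{k-1}-\gamma_k[T(z_{k-1})-T(y)]-\gamma_k[T(y)-T(z^*)-J_jX_{k-1}]-\gamma_k[\xi_k(\theta_{k-1},v)-\zeta_k].$$
The last term is a martingale difference. Expanding the square and using Eqs. (11) and (16), we find that $d_k=\mathbb E[|Y_k|^21_{\tau>k}]$ satisfies
$$d_k\le(1-\mu r^2/8)\,d_{k-1}+Cr^2\,\mathbb E\,e_j(z^*,c_j,X_{k-1})^2+Cr^5,\qquad d_{2^j}\le Cr^2.$$

Unroll this recursion. The square roots of the contributions of $d_{2^j}$ sum to at most $C/r=C(2^j/\lambda_j)^{1/2}$. The remaining contributions sum over the block to at most $C\lambda_j(b_j^2+r)$, and we bound the sum of their square roots by Cauchy–Schwarz. This gives
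$$\sum_{k\in I_j}\sqrt{d_{k-1}}\le C\,2^{j/2}\eta_j .$$

For $n\in I_j$, with sums over $2^j<k\le n$, the recursion for $X_k$ gives
$$U_{j,n}:=\sum(J_j\Delta_{k-1}+\xi_k^*)=J_j\sum Y_{k-1}+\sum(\xi_k^*-\zeta_k)-\sum\frac{X_k-X_{k-1}}{\gamma_k}.$$
The middle sum has $L^2$ norm at most $C(2^jr)^{1/2}$. The last has $L^2$ norm at most $C/r$, by summation by parts, Eq. (13), and the monotonicity of $1/\gamma_k$. Hence
$$\|U_{j,n}\|_*\le C\,2^{j/2}\eta_j.\tag{17}$$

*Step 3: joining the blocks.* On $\mathbb B(z^*,r_{j+1})$, the affine approximations of $G$ at levels $j$ and $j+1$ are within $Cr_jb_j$ and $Cr_jb_{j+1}$ of $G$ in quadratic mean. Their slopes therefore satisfy $|J_{j+1}-J_j|\le C(b_j+b_{j+1})$. Consequently $|J_j-J_i|\le C\sum_{l=i}^j\eta_l$.

For $n\in I_j$, block $i\le j$ contributes to $\sum_{k\le n}(J_j\Delta_{k-1}+\xi_k^*)$ the term
$$J_jJ_i^{-1}U_{i,\min\{n,2^{i+1}\}}+(J_i-J_j)J_i^{-1}\sum_{k\in I_i,\ k\le n}\xi_k^* .$$
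The indices $k\le2^{j_0}$ contribute at most $C$ in norm $\|\cdot\|_*$. Using Eqs. (12) and (17), and exchanging the sums in $i$ and $l$, we get
$$\Big\|\sum_{k\le n}(J_j\Delta_{k-1}+\xi_k^*)\Big\|_*\le C+C\sum_{i=j_0}^j2^{i/2}\eta_i .\tag{18}$$

*Step 4: evaluating $T$ at the average.* Let $\bar\zeta_n=\frac1n\sum_{k\le n}\zeta_k=-J_jW_n$, using the level-$j$ variables. Then
$$\begin{aligned}\bar z_n-z^*-W_n&=J_j^{-1}\Big[\frac1n\sum_{k\le n}(J_j\Delta_{k-1}+\xi_k^*)+\bar\zeta_n-\bar\xi_n\Big],\\ |\hat v_n-v+\bar\xi_n|&\le2L|\bar z_n-z^*-W_n|+e_j(z^*,c_j,W_n)+|\bar\zeta_n-\bar\xi_n|.\end{aligned}$$
By Eqs. (16) and (18) and the choice of $c_j$,
$$\sum_{n\in I_j}\|\hat v_n-v+\bar\xi_n\|_*^2\le C2^{-j}+C\Big(\sum_{i=j_0}^j2^{(i-j)/2}\eta_i\Big)^2.$$
Summing over $j$ with Young's convolution inequality gives $\mathbb E[S_N1_{\tau=\infty}]\le C+C\sum_{2^j<N}\eta_j^2$. Finally, $1+\sum_{2^j<N}\lambda_j^{-1}\le C\Gamma_N$, since $(\ell_n)$ is nondecreasing. ∎

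### A.4 End of the proofs

**Proof of Theorem 1.** The map $T$ is injective on $K$ and $2L$-Lipschitz. By the area formula [21] and Lemma 2,
$$\int_{T(K)}\sum_jb_j(T^{-1}v)^2\,dv\le(2L)^d\int_K\sum_jb_j(z)^2\,dz\le C.\tag{19}$$
In Eq. (15), $\lambda_j\le\ell_N$ and $\sum_jr_j\le C$. Taking the expectation over $v$ as well,
$$\mathbb E[S_N1_{v\in T(K)}1_{\tau=\infty}]\le C(\Gamma_N+\ell_N).$$
The two excluded events have total probability at most $2\varepsilon$. Markov's inequality gives Eq. (4) with $3\varepsilon$ in place of $\varepsilon$. ∎

**Proof of Theorem 2.** The interior of $\operatorname{dom}F^*$ is covered by countably many balls $V$ for which (H4) holds with some $D$. Fix one, and apply the construction above with $\varepsilon=2^{-i}$, $i\ge1$. By the Borel–Cantelli lemma and Eq. (19), for a.e. $v\in V$, Lemma 3 applies for all large $i$. The last sum in Eq. (15) is $o(\ell_N)$ by dominated convergence, because $\ell_N\to\infty$. As $\mathbb P(\tau<\infty)\le2^{-i}$, Eq. (5) follows.

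For such $v$, $|\Delta_n|$ converges almost surely by Eq. (9), and it tends to zero in probability by Eq. (10). Hence $\delta_n=\hat v_n-v\to0$ almost surely.

Now suppose $\ell_n=O(\log n)$. Since $\Gamma_N=o(\log N)$,
$$\sum_{n\le N}|\delta_n+\bar\xi_n|^2=o_{\mathbb P}(\log N),\qquad\sum_{n\le N}|\delta_n|^2=O_{\mathbb P}(\log N).\tag{20}$$
In particular, terms that are almost surely $o(|\delta_n|^2)$ sum to $o_{\mathbb P}(\log N)$.

(a) Since $\hat\theta_n\in\partial F^*(v+\delta_n)$, Eq. (2) gives $\hat\theta_n-\theta^*=A\delta_n+o(|\delta_n|)$. Apply Eq. (20).

(b) Let $p_n=\mathbb E\min\{1,n|\hat\theta_n-\theta^*+A\bar\xi_n|^2\}$. By (a) and bounded convergence, $\sum_{n\le N}p_n/n=o(\log N)$. A diagonal argument shows that $p_n\to0$ along a set of logarithmic density one. The central limit theorem for $\bar\xi_n$ gives the claim.

(c) By the Fenchel equality and Eq. (2),
$$F_v(\hat\theta_n)-F_v(\theta^*)=\langle\delta_n,\hat\theta_n\rangle-F^*(v+\delta_n)+F^*(v)=\tfrac12\langle\delta_n,A\delta_n\rangle+o(|\delta_n|^2).$$
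By Eq. (20) and Cauchy–Schwarz, it suffices to treat $\sum_{n\le N}\langle\bar\xi_n,A\bar\xi_n\rangle$. Its diagonal part $\sum_{n\le N}n^{-2}\sum_{k\le n}\langle\xi_k^*,A\xi_k^*\rangle$ equals $(\operatorname{tr}A\Sigma+o(1))\log N$ by the law of large numbers. In the off-diagonal part, the coefficient of $\langle\xi_k^*,A\xi_l^*\rangle$ is at most $2/\max\{k,l\}$. This part is centered and has variance $O(\log N)$. ∎

**Proof of Corollary 1.** The sequence $(\tilde\gamma_n)$ satisfies (H3), is square summable, and has $n\tilde\gamma_n\to\infty$. For its iterates $\theta_k$ and any minimizer $\theta^*$, the sequence $a_k=\mathbb E|\theta_k-\theta^*|^2$ is bounded, by the argument for Eq. (9). By convexity,
$$2\tilde\gamma_k\,\mathbb E[F_v(\theta_{k-1})-\min F_v]\le a_{k-1}-a_k+C\tilde\gamma_k^2.$$
Dividing by $\tilde\gamma_k$, summing by parts and using Jensen's inequality gives $\mathbb EF_v(\tilde\theta_n)-\min F_v=O(n^{-1/2}\log n)$. Smoothness yields
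$$F_v(\theta_n^\circ)-\min F_v\le2[F_v(\tilde\theta_n)-\min F_v]+L|\theta_n^\circ-\tilde\theta_n|^2,$$
which proves the first claim.

For a.e. $v$, Eq. (10) applies to both recursions with $\varepsilon$ arbitrarily small. Thus $\sum_k|\Delta_k|^2/(\sqrt k\log(k+1))<\infty$ almost surely for both. By Kronecker's lemma, both averages have squared error $o(n^{-1/2}\log n)$. Hence $\theta_n^\circ=\hat\theta_n$ for all large $n$, almost surely. ∎

## B Proof of Theorem 3

In this appendix, constants depend only on $(\gamma_n)$.

**Part (a).** Here $\theta^*=v$ and $\hat v_n=\hat\theta_n$. The variable $n(\hat\theta_n-v+\bar\xi_n)$ is Gaussian, and the coefficient of $\xi_k$ in it is
$$1-\gamma_k\sum_{l=k}^{n-1}\ \prod_{i=k+1}^l(1-\gamma_i).$$
This equals one for $k=n$. For large $n$, it is at least $1/2$ whenever $n-k\le\min\{n/2,1/(4\gamma_n)\}$. The variance is therefore at least $1/(C\gamma_n)$, and $\mathbb ES_N\ge\Gamma_N/C$. Since $S_N$ is a sum of squares of Gaussian variables, $\mathbb ES_N^2\le3(\mathbb ES_N)^2$. The Paley–Zygmund inequality gives $\mathbb P(S_N\ge\mathbb ES_N/2)\ge1/12$.

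**Part (b).** Let $\varepsilon_j=2^{-j-1}$, $t_j=16^{-j}$ and $r_j=t_j\sqrt{\gamma_{N_j}}$. The integers $N_j$ are chosen below, large enough that $r_j\le1$. Define
$$f'(\theta)=g(\theta)=\theta+\sum_{j\ge1}s_j\varepsilon_jr_j\sin(\theta/r_j).$$
We take the $s_j$ uniform on $[-1,1]$ and $v$ standard Gaussian, all independent of each other and of the noise. Every realization of $f$ is $C^2$ with $\frac12\le f''\le\frac32$. Expectations are now over all this randomness. By Eq. (6), $\mathbb E|\theta_k-\theta^*|^2\le C\gamma_k$.

Fix $j$ and drop it from the notation. Write $g=g_0+s\varepsilon r\sin(\cdot/r)$. Let $\theta_k^0$ and $\hat\theta_n^0$ be the iterates and averages obtained with $g_0$ and the same noise. They do not depend on $s$.

*Step 1: the oscillation hardly moves the iterates.* Let $\sigma_k=\sin(\theta_k/r)$. Then $\theta_k-\theta_k^0=-s\varepsilon rP_k$, where
$$P_0=0,\qquad P_k=(1-\gamma_k\alpha_k)P_{k-1}+\gamma_k\sigma_{k-1},$$
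and $\alpha_k\in[\frac12,\frac32]$ is a predictable secant slope of $g_0$. Let $q_k=\exp(-\gamma_k^2/(2r^2))$. Integrating over the Gaussian variable $\xi_k$ gives
$$\sigma_k=q_k\sigma_{k-1}+u_k+M_k,\qquad|u_k|\le q_k\gamma_k|g(\theta_{k-1})-v|/r .$$
Here $M_k$ is a martingale difference with conditional variance at most $\min\{1,\gamma_k^2/r^2\}\le C(1-q_k)$.

Put $w_k=\gamma_k/(1-q_k)$ and $Q_k=P_k+w_{k+1}\sigma_k$. Since $\gamma_k+w_kq_k=w_k$,
$$Q_k=(1-\gamma_k\alpha_k)Q_{k-1}+w_kM_k+\big[\gamma_k\alpha_kw_k\sigma_{k-1}+w_ku_k+(w_{k+1}-w_k)\sigma_k\big].$$
For $k\le N$ we have $r^2\le t^2\gamma_k$, and
$$w_k\le\gamma_k+2t^2,\qquad|w_ku_k|\le2r|g(\theta_{k-1})-v|,\qquad|w_{k+1}-w_k|\le w_k/k\le C\gamma_kw_k .$$
The first two bounds use $e^x-1\ge x$. The third uses $\gamma_k/\gamma_{k+1}\le1+1/k$ and the fact that $\log w_k$ is a 1-Lipschitz function of $\log\gamma_k$.

The bracket therefore has $L^2$ norm at most $C\gamma_k(t+\gamma_k)$, and $\mathbb E(w_kM_k)^2\le C\gamma_kw_k$. Once $\gamma_k\le1/2$, Young's inequality gives
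$$\mathbb EQ_k^2\le(1-\gamma_k/2)\,\mathbb EQ_{k-1}^2+C\gamma_k(t^2+\gamma_k).$$
The initial terms are bounded by a constant, so Eq. (6) gives $\mathbb EQ_k^2+\mathbb EP_k^2\le C(t^2+\gamma_k)$ for $1\le k<N$. If $N$ is large enough in terms of $t$, then
$$\mathbb E|\hat\theta_n-\hat\theta_n^0|^2\le C(t\varepsilon r)^2\qquad\text{for }N/2<n\le N.\tag{21}$$

*Step 2: the oscillation moves the minimizer.* Let $y=\hat\theta_n^0$, and suppose $|\theta^*-y|\le2\sqrt t\,\varepsilon r$. Then
$$|g_0(y)-v+s\varepsilon r\sin(y/r)|\le3\sqrt t\,\varepsilon r.$$
If $|\sin(y/r)|\ge t^{1/4}$, this confines $s$ to an interval of length $6t^{1/4}$ determined by the other variables. Otherwise $|\sin(\theta^*/r)|\le3t^{1/4}$. The latter event has probability at most $Ct^{1/4}$, because $\theta^*=g^{-1}(v)$ has a density bounded by $Ce^{-x^2/8}$ and $r\le1$.

Combine this with Eq. (21) and Chebyshev's inequality, and set $\kappa_j=t_j^3\varepsilon_j^2$. We obtain
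$$\mathbb P\big(|\hat\theta_n-\theta^*|^2\le\kappa_j\gamma_{N_j}\big)\le Ct_j^{1/4}=C2^{-j}\qquad\text{for }N_j/2<n\le N_j .$$

*Step 3: choice of the scales.* None of these bounds depends on the $r_i$ with $i\ne j$. We may thus choose increasing $N_j\in\mathcal S$ large enough for Eq. (21), and such that
$$a_{N_j}\le\kappa_j/64,\qquad\kappa_j\ell_{N_j}\ge2^{j+5}.$$
Call $n\in(N_j/2,N_j]$ *good* if $|\hat\theta_n-\theta^*|^2\ge\kappa_j\gamma_{N_j}$ and $|\bar\xi_n|^2\le\kappa_j\gamma_{N_j}/16$. Each such $n$ is good with probability at least $1-C2^{-j}$. Since $g'\ge1/2$, a good $n$ also satisfies $|\hat v_n-v+\bar\xi_n|^2\ge\kappa_j\gamma_{N_j}/16$.

By Markov's inequality and the Borel–Cantelli lemma, almost surely for all large $j$, the index $N_j$ and at least half of the indices in $(N_j/2,N_j]$ are good. This gives the three inequalities of the theorem. By Fubini's theorem, there is a realization of $(s_j)$ for which they hold almost surely for a.e. $v$. ∎
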